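# Major Particles in Risk-Sensitive Mean-Field-Type Games with $L^p$-norm Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which rare events a risk-averse player has to fear when a mean-field-type model with an $L^\alpha$-norm drift is run with $n$ particles. The state is one-dimensional, and the kernel satisfies Lipschitz conditions and is asymptotically linear. The diffusion coefficient is positive and grows like $|x|^\beta$, with $0\le\beta<1$. When $q=\alpha/(1-\beta)>2$, the empirical flow satisfies a large deviation principle at the sublinear speed $n^{2/q}$. The rate is the action of two major particles, which travel to distance $n^{1/\alpha}$ and steer all the others. One such particle is not always enough. For bounded continuous population costs and a risk index of order $n^{2/q}$, the optimal feedback cost converges to the value of a differential game against these two particles. For Lipschitz costs and a nondegenerate norm, the limiting cost of a deterministic strategy is exactly risk-neutral up to a positive threshold.

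## 1 Introduction

Tembine [19] studied risk-sensitive games whose state has the drift
$$\bar b(x,m,u)=\Big(\int |b(x,y,u)|^\alpha\,m(dy)\Big)^{1/\alpha},$$
an interaction that goes back to Rachev and Rüschendorf [18]. He justified the model by the convergence of $n$ virtual particles. An exponential criterion, however, is governed by rare events, which a law of large numbers does not describe. We therefore ask two questions. At what risk index does a player begin to notice that the population is finite? What does the player then have to guard against?

### 1.1 On large deviations of mean-field systems

In the theory of Dawson and Gärtner [7], extended in [5] and carried to games in [8], a deviation of the empirical flow costs order $n$ and involves a positive fraction of the particles. Coghi, Deuschel, Friz and Maurelli [6] allow drifts that are Lipschitz for the Wasserstein distance $W_p$, and transfer a large deviation principle from the empirical measure of the noise. For Brownian noise, Sanov's theorem holds in $W_p$ only when $p<2$ [21]. Budhiraja and Conroy [4] obtain speeds below $n$ in models with a small common noise.

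Sublinear speeds caused by a few large terms are classical for independent sums [17]. Recent results cover random vectors [13] and time averages of one diffusion [2]. Augeri [1], following Borell and Ledoux, explains such deviations by translations of the noise. We use that idea too.

### 1.2 Related works on risk-sensitive limits

**One decision-maker.** Small-noise risk-sensitive problems converge to deterministic differential games [12, 15]. A many-agent limit with a risk-sensitive cost is obtained in [10].

**Two or more decision-makers.** Mean-field games with a major player were introduced in [14], and a risk-sensitive version is solved in [16]. There the major player is part of the model. Here the particles are identical and their noises are independent and of order one.

### 1.3 $L^\alpha$-norm drifts: additional features

A heuristic gives the scale. One particle at distance $n^{1/\alpha}$ changes the $L^\alpha$-norm, and hence every drift, by order one. With noise of size $|x|^\beta$, sending it there costs about $n^{2(1-\beta)/\alpha}=n^{2/q}$, which is $o(n)$ if $q>2$. A proof must also deal with many particles that leave at different times and scales, interact through the norm, and react to a feedback strategy.

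### 1.4 Novelty and contribution

Under assumptions (A1)–(A2) below and for $q>2$, we prove the following.

- The empirical flow satisfies a full large deviation principle at speed $n^{2/q}$. Under the worst-case law, only the leftmost and the rightmost particle contribute from far away (Theorem 1).
- The optimal feedback cost converges to the value of a game against two major particles (Theorem 2).
- For Lipschitz costs and a nondegenerate norm, risk has no effect in the limit below a positive threshold. If the threshold is finite, the cost has a corner there (Proposition 4).

The condition $q>2$ is sharp (Proposition 3). To our knowledge, this is the first sample-path large deviation principle at speed $n^{2/q}\ll n$ for McKean–Vlasov particles driven only by independent Brownian motions. Example 3 also shows that the rate $n^{-1/2}$ in [19, Proposition 1] needs an extra hypothesis when $\alpha>2$.

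### 1.5 Structure of the paper

Section 2 treats deterministic strategies of one player. Section 3 treats feedback strategies and several players. Section 4 returns to virus spread, and Section 5 concludes. The Appendix contains the existence and mean-field convergence proofs.

We write $\|m\|_p=(\int|x|^p\,dm)^{1/p}$. For $y\in\mathbb R^n$, $|y|_p$ is the $\ell^p$ norm and $y^\pm$ are the coordinatewise positive and negative parts. The space $\mathcal C=C([0,T];\mathcal P(\mathbb R))$ carries the uniform bounded-Lipschitz distance $d$. Constants $C$ never depend on $n$.

## 2 Mean-field-type game with one risk-sensitive decision-maker

Fix $T>0$, $\alpha\ge1$, $x_0\in\mathbb R$ and a compact metric action space $U$. With independent Brownian motions $B_j$, the particles solve
$$dx_j=\bar b(x_j,m_n(t),u(t))\,dt+\sigma(x_j)\,dB_j,\quad x_j(0)=x_0,\quad m_n=\frac1n\sum_{j=1}^n\delta_{x_j}.\tag{1}$$
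As in [19], one action $u(t)$ applies to all particles. Let $\mathcal U$ be the set of deterministic measurable strategies. Let $\mathcal U_n$ be the set of progressively measurable $U$-valued functionals of $(B_1,\dots,B_n)$. We assume the following throughout.

**(A1)** The kernel $b$ is continuous, and
$$|b(x,y,u)-b(x',y',u)|\le L(1+|y|)|x-x'|+L|y-y'|.$$
The function $\sigma$ is positive and $C^1$, with $|\sigma'|\le L$.

**(A2)** For some $\beta\in[0,1)$, as $y\to\pm\infty$,
$$\frac{|b(y,0,u)|}{|y|}\to a_\pm(u),\qquad \frac{|b(x,y,u)|}{|y|}\to c_\pm(x,u),\qquad\frac{\sigma(y)}{|y|^\beta}\to s_\pm\in(0,\infty),$$
uniformly in $u$ and locally uniformly in $x$.

Then $a_\pm$ and $c_\pm$ are continuous and bounded by $L$, and $c_\pm$ is $L$-Lipschitz in $x$. System (1) has locally Lipschitz coefficients of linear growth, so it is well posed. Put
$$\kappa=\frac1{1-\beta},\qquad q=\kappa\alpha,\qquad\lambda_n=n^{2/q}.$$
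**Except in Proposition 3, we assume $q>2$.** For constant $\sigma$ this means $\alpha>2$.

The player pays a population cost
$$\Psi(u,m)=\int_0^Tf(m(t),u(t))\,dt+h(m),$$
where $f$ and $h$ are bounded and continuous on $\mathcal P(\mathbb R)\times U$ and on $\mathcal C$. For $\theta>0$ the criterion is
$$J_n^\theta(u)=\frac1{\theta\lambda_n}\log E\,e^{\theta\lambda_n\Psi(u,m_n)}.$$

For $z\in\mathbb R$, with $\pm$ the sign of $z$, set
$$A(z,u)=\frac{a_\pm(u)}{\kappa}|z|,\qquad Q(x,z,u)=c_\pm(x,u)^\alpha\Big(\frac{s_\pm|z|}{\kappa}\Big)^q.$$
For $z=(z_1,z_2)$, set
$$\hat b(x,m,z,u)=\big(\bar b(x,m,u)^\alpha+Q(x,z_1,u)+Q(x,z_2,u)\big)^{1/\alpha}.$$

**Definition 1.** Let $w:[0,T]\to\mathbb R^2$ be continuous with $w(0)=0$. The *system with two major particles* driven by $(u,w)$ is
$$\begin{cases}z_k(t)=\int_0^tA(z_k(s),u(s))\,ds+w_k(t),\quad k=1,2,\\ dx=\hat b(x,m(t),z(t),u(t))\,dt+\sigma(x)\,dB,\\ x(0)=x_0,\quad m(t)=\mathcal L(x(t)).\end{cases}\tag{2}$$
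We write $\Gamma(u,w)=m$ and $G(u,w)=\Psi(u,\Gamma(u,w))$. The *action* is $\mathcal A(w)=\frac12\int_0^T|\dot w|^2dt$, and it is infinite if $w$ is not absolutely continuous.

The flow $m^u=\Gamma(u,0)$ is the McKean–Vlasov flow of [19]. With $\mathcal H=\{\mathcal A<\infty\}$, define
$$\Pi(u,w)=G(u,w)-\frac{\mathcal A(w)}\theta,\qquad J^\theta(u)=\sup_{w\in\mathcal H}\Pi(u,w),\qquad J^0(u)=G(u,0).$$

### 2.1 Existence of solution to the state equation

We embed $\mathcal U$ in the compact space $\mathcal R$ of relaxed controls. These are the measures on $[0,T]\times U$ with first marginal $dt$, under weak convergence. For $u\in\mathcal R$, the functions $A$, $\hat b$ and $f$ are averaged over the action. Then $\Psi$ is continuous on $\mathcal R\times\mathcal C$.

**Proposition 1.** For $u\in\mathcal R$, system (2) has a unique solution with $\sup_t\|m(t)\|_{2\alpha}<\infty$. The map $\Gamma$ is jointly continuous when $w$ carries the uniform norm.

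*Proof.* See Appendix A.1. ∎

The sets $\mathcal R\times\{\mathcal A\le M\}$ are compact. Hence $G$ is uniformly continuous on them, and the supremum in $J^\theta$ is attained.

### 2.2 Reduction to two major particles

The first lemma says that large particles on the same side can be merged, and that failing to merge them wastes energy. For $y\in\mathbb R^n$ let
$$\Delta(y)=\sum_\pm\big(|y^\pm|_q^q-|y^\pm|_\infty^q\big).$$

**Lemma 1.** Let $u\in\mathcal U$, $\eta\in L^2([0,T];\mathbb R^n)$ and $e=\frac12\int_0^T|\eta|_2^2\,dt$. Let
$$\dot\phi_j=A(\phi_j,u)+\eta_j,\qquad\phi_j(0)=0.\tag{3}$$
Then $z=(|\phi^+|_q,-|\phi^-|_q)$ solves the first line of (2) for a path $w$ with $\mathcal A(w)\le e$. Moreover,
$$\sum_jQ(x,\phi_j,u)=Q(x,z_1,u)+Q(x,z_2,u),\tag{4}$$
$$\sup_t\Delta(\phi(t))\le C\,e^{(q-1)/2}\,\big(e-\mathcal A(w)\big)^{1/2}.\tag{5}$$

*Proof.* Identity (4) follows from homogeneity. Gronwall's lemma gives $\sup_t|\phi|_2\le C\sqrt e$.

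Put $y=\phi^+$ and $E_+=\sum_{j:\phi_j>0}\eta_j^2$. Almost everywhere,
$$\dot y_j=\kappa^{-1}a_+(u)\,y_j+\mathbf 1_{\{\phi_j>0\}}\eta_j.$$
On $\{z_1=0\}$ we have $\dot z_1=0$ a.e., and we take $\dot w_1=0$. On $\{z_1>0\}$ put $p=y/z_1$, so that $\sum p_j^q=1$. Then $\dot z_1=A(z_1,u)+\dot w_1$ with $\dot w_1=\sum_jp_j^{q-1}\eta_j$.

Let $j^*$ maximize $p_j$. Every other index has $p_j^q\le\frac12$. With $c_q=1-2^{2/q-1}>0$, this gives
$$1-\sum_jp_j^{2q-2}=\sum_jp_j^q(1-p_j^{q-2})\ge c_q\sum_{j\ne j^*}p_j^{2q-2}.$$
Two applications of the Cauchy–Schwarz inequality yield
$$E_+-\dot w_1^2\ \ge\ c_qE_+\sum_{j\ne j^*}p_j^{2q-2}\ \ge\ c_q\Big(\sum_{j\ne j^*}p_j^{q-1}\eta_j\Big)^2.\tag{6}$$
The same computation for $\phi^-$ defines $w_2$, and it uses a disjoint set of indices. Hence $|\dot w|\le|\eta|_2$ a.e., and $\mathcal A(w)\le e$.

The function $\Delta_+=|y|_q^q-|y|_\infty^q$ is absolutely continuous. At a.e. time, the derivative of a finite maximum equals that of any maximizing term. Therefore (6) gives
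$$\dot\Delta_+=\frac{qa_+}\kappa\Delta_++qz_1^{q-1}\sum_{j\ne j^*}p_j^{q-1}\eta_j\le C\Delta_++Ce^{(q-1)/2}(E_+-\dot w_1^2)^{1/2}.$$
Add the inequality for $\phi^-$ and integrate to obtain (5). ∎

We use the following variational formula.

**Lemma 2 (Boué–Dupuis [3]).** For a bounded Borel function $F$ on $C([0,T];\mathbb R^n)$,
$$\log Ee^{F(B)}=\sup_vE\Big[F\Big(B+\int_0^\cdot v\,dt\Big)-\frac12\int_0^T|v|_2^2\,dt\Big],$$
where $v$ ranges over progressively measurable square-integrable processes.

Let $\Phi$ be a bounded functional of $B$, let $\Phi^v$ be its value at $B+\int v$, and put $e(v)=(2\lambda_n)^{-1}\int_0^T|v|_2^2\,dt$. Then
$$0\le\frac1{\theta\lambda_n}\log Ee^{\theta\lambda_n\Phi}-\sup_{e(v)\le M\text{ a.s.}}E\Big[\Phi^v-\frac{e(v)}\theta\Big]\le\frac{4\theta\|\Phi\|_\infty^2}M.\tag{7}$$
Indeed, only controls with $Ee(v)\le2\theta\|\Phi\|_\infty$ can do better than $v=0$. Switching such a control off when its energy reaches $M$ does not increase $e(v)$. It changes $\Phi^v$ with probability at most $2\theta\|\Phi\|_\infty/M$.

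If $e(v)\le M$, Girsanov's theorem shows that the shifted particles solve
$$dx_j=\bar b(x_j,m_n,u)\,dt+\sigma(x_j)(dB_j+v_j\,dt),\tag{8}$$
where $u$ now denotes the shifted strategy. We record the far particles by
$$\psi_j=n^{-1/q}\,\zeta(x_j)\,\mathbf 1_{\{|x_j|>(\log n)^\kappa\}},\qquad\zeta(x)=\int_{x_0}^x\frac{dy}{\sigma(y)}.$$

**Proposition 2.** Fix $M$. In system (8), let $\phi$ and $w$ be given pathwise by Lemma 1 with $\eta=n^{-1/q}v$. Then $\mathcal A(w)\le e(v)$, and
$$d(m_n,\Gamma(u,w))\to0,\qquad\sup_t|\psi(t)-\phi(t)|_q\to0$$
in probability, uniformly over $u\in\mathcal U_n$ and over $v$ with $e(v)\le M$.

*Proof.* See Appendix A.2. ∎

The pairs $(u,\Gamma(u,w))$ lie in a fixed compact set, and $\Psi$ is bounded and continuous. So, with the same uniformity,
$$E\,|\Psi(u,m_n)-G(u,w)|\to0.\tag{9}$$
Conversely, let an adapted path $w$ with $\mathcal A(w)\le M$ be given, and choose
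$$v=n^{1/q}(\dot w_1,\dot w_2,0,\dots,0).\tag{10}$$
Then $e(v)=\mathcal A(w)$. By (4), merging does not change the flow, so (9) holds for this $w$.

### 2.3 Large deviation principle

Let $P_n^\theta$ be the law with density proportional to $e^{\theta\lambda_n\Psi(u,m_n)}$. It is the worst-case law in the Donsker–Varadhan formula. Let
$$S_n=\sup_t\frac1n{\sum_j}'\,|x_j(t)|^\alpha\,\mathbf 1_{\{|x_j(t)|>(\log n)^\kappa\}},$$
where the sum omits the leftmost and the rightmost particle at time $t$.

**Theorem 1.** Assume (A1), (A2) and $q>2$. Let $u\in\mathcal U$ and $\theta>0$.

1. The flows $m_n$ satisfy a large deviation principle in $\mathcal C$ with speed $n^{2/q}$ and good rate function
$$I_u(m)=\inf\{\mathcal A(w):\Gamma(u,w)=m\}.$$
2. $J_n^\theta\to J^\theta$ uniformly on $\mathcal U$.
3. $P_n^\theta(S_n>\delta)\to0$ for every $\delta>0$. If $J^\theta(u)>J^0(u)$, then for some $\delta>0$,
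$$P_n^\theta\big(\max_{j,t}|x_j(t)|>\delta n^{1/\alpha}\big)\to1.$$

*Proof.* *Part 2.* By (9) and $\mathcal A(w)\le e(v)$, uniformly over $e(v)\le M$,
$$E[\Psi(u,m_n)-e(v)/\theta]\le E\,\Pi(u,w)+o(1)\le J^\theta(u)+o(1).$$
Apply (7), and let $n\to\infty$ and then $M\to\infty$. For the lower bound, take a maximizer $w$ of $\Pi(u,\cdot)$ and use (10). Its action is at most $2\theta\|\Psi\|_\infty$, so this bound is also uniform in $u$.

*Part 1.* By Proposition 1, $I_u$ has compact level sets. Part 2 with $f=0$ and $\theta=1$ gives
$$\lambda_n^{-1}\log Ee^{\lambda_nh(m_n)}\to\sup(h-I_u)$$
for all bounded continuous $h$. On a Polish space, this Laplace principle with a good rate function implies the large deviation principle [9, Theorem 1.2.3].

*Part 3.* Put $M_0=\theta(2\|\Psi\|_\infty+1)$. Let $D_n$ be events defined by the particles, and let $\varepsilon\in(0,1)$. Suppose that in (8),
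$$G(u,w)-e(v)/\theta\le J^\theta(u)-\varepsilon\quad\text{on }D_n\cap\{e(v)\le M_0\},\tag{11}$$
outside a set whose probability tends to zero uniformly over $e(v)\le M$, for each $M$. On $\{e(v)>M_0\}$ we have $\Psi+\varepsilon-e(v)/\theta\le-\|\Psi\|_\infty\le J^\theta(u)$. So the upper bound of Part 2 also holds for $\Psi+\varepsilon\mathbf 1_{D_n}$. Together with the lower bound for $\Psi$, this gives
$$P_n^\theta(D_n)\le\exp\big(-\theta\varepsilon\lambda_n+o(\lambda_n)\big).$$

Take $D_n=\{S_n>\delta\}$. The map $\zeta$ is increasing, and $|x|^\alpha\le C|\zeta(x)|^q$ for large $|x|$. Thus, by Proposition 2,
$$S_n\le C\sup_t\Delta(\psi)\le C\sup_t\Delta(\phi)+o(1).$$
By (5), $e(v)-\mathcal A(w)$ is then bounded below on $D_n\cap\{e(v)\le M_0\}$ by a positive constant independent of $M$. This gives (11).

Finally, take $D_n=\{\max_{j,t}|x_j|\le\delta n^{1/\alpha}\}$. On $D_n\cap\{e(v)\le M_0\}$ we have $|\phi|_\infty\le C\delta^{1/\kappa}+o(1)$ and $|\phi|_2\le C\sqrt{M_0}$. Since $|\phi|_q^q\le|\phi|_\infty^{q-2}|\phi|_2^2$, both $z$ and $w$ are uniformly small for small $\delta$. Then $G(u,w)$ is close to $J^0(u)<J^\theta(u)$, and (11) holds. ∎

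Suppose that $\int_0^T\!\int(c_++c_-)(x,u(t))\,m^u(t,dx)\,dt>0$. Choose $w$ so that $z(t)=(t,-t)$. Comparing means shows that $\Gamma(u,w)\ne m^u$. Hence no large deviation principle at speed $n$ can hold with a good rate function that vanishes only at $m^u$.

**Example 1 (two particles can be needed).** Let $\alpha>2$, $\sigma=1$ and $b=y^++(2+\sin x)y^-$. Then $z=w$ and
$$\hat b^\alpha-\bar b^\alpha=|w^+|_\alpha^\alpha+(2+\sin x)^\alpha|w^-|_\alpha^\alpha.$$
The drift is bounded, so $m(t)$ has full support for $t>0$. Itô's formula for test functions with compactly supported derivative shows that the flow determines its drift. It therefore determines both $|w^+|_\alpha$ and $|w^-|_\alpha$. So the flow driven by $w(t)=(t,-t)$ cannot be produced with $w_2=0$.

The phenomenon disappears when $q\le2$.

**Proposition 3.** Assume (A1), (A2) and $q\le2$. If $\theta_n\to\infty$ and $\theta_n=o(n)$, then $\theta_n^{-1}\log Ee^{\theta_n\Psi(u,m_n)}\to J^0(u)$ uniformly on $\mathcal U$.

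*Proof.* See Appendix A.3. ∎

### 2.4 A threshold in the risk index

**Proposition 4.** Assume (A1), (A2) and $q>2$, and fix $u\in\mathcal U$. Suppose that $\Psi(u,\cdot)$ is Lipschitz for $\sup_tW_1$, and that
$$c_\pm(x,u(t))\le C\,\bar b(x,m^u(t),u(t))\quad\text{for all }x,t.\tag{12}$$
Then there is $\theta_c\in(0,\infty]$ such that $J^\theta(u)=J^0(u)$ for $0<\theta\le\theta_c$. It is finite exactly when $G(u,w)>G(u,0)$ for some $w\in\mathcal H$. In that case there is $c>0$ such that
$$J^\theta(u)\ge J^0(u)+c\,(1/\theta_c-1/\theta)\qquad\text{for }\theta>\theta_c.$$

*Proof.* Evaluate the drifts at $m^u(t)$. Where $\bar b=0$, condition (12) gives $\hat b=0$. Elsewhere, concavity, (12) and $c_\pm\le L$ give
$$0\le\hat b-\bar b\le\frac{Q(x,z_1,u)+Q(x,z_2,u)}{\alpha\,\bar b^{\alpha-1}}\le C|z|^q\le C\mathcal A(w)^{q/2}.$$
For $\mathcal A(w)\le1$, drive the equations for $w$ and for $0$ by the same Brownian motion. The Lipschitz bound (14) in the Appendix and Gronwall's lemma in $L^{2\alpha}$ give $\sup_tW_1(\Gamma(u,w),m^u)\le C\mathcal A(w)^{q/2}$. Since $\Psi$ is bounded,
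$$g(w):=G(u,w)-G(u,0)\le C\min\{1,\mathcal A(w)^{q/2}\}\le C\mathcal A(w)\quad\text{on }\mathcal H.$$
Thus $\theta_c=\inf\{\mathcal A(w)/g(w):g(w)>0\}$ is positive, and $J^\theta=J^0$ exactly when $\theta\le\theta_c$.

If $\theta_c<\infty$, a minimizing sequence has $\mathcal A(w_k)\ge c>0$, because $q>2$. Let $k\to\infty$ in
$$J^\theta-J^0\ge\mathcal A(w_k)\Big(\frac{g(w_k)}{\mathcal A(w_k)}-\frac1\theta\Big).\qquad∎$$

**Example 2 (an explicit rate).** Let $\alpha>2$, $\sigma=1$, $b=y$ and $x_0>0$. The flows of finite rate are Gaussian, with variance $t$ and a mean $\mu(t)$ that solves
$$\dot\mu=\big(E|\mu+B(t)|^\alpha+r^\alpha\big)^{1/\alpha},\qquad r=|w|_\alpha.$$
Since $|\dot r|\le|\dot w|$, with equality for $w=(r,0)$, their rate is
$$\frac12\int_0^T\Big|\frac d{dt}\big(\dot\mu^\alpha-E|\mu+B(t)|^\alpha\big)^{1/\alpha}\Big|^2dt.$$
Condition (12) holds because $\|m^u(t)\|_\alpha\ge x_0$. Also $\mu(T)\ge\int_0^Tr\,dt$ can be arbitrarily large. So $0<\theta_c<\infty$ for $\Psi=\int\tanh x\;m(T,dx)$.

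**Example 3 (a vanishing norm).** Let $\alpha>2$, $\sigma=1$, $b=(y-1)^+$ and $x_0=0$. The McKean–Vlasov solution is $B+\mu$, where
$$0\le\dot\mu-\|(B(t)-1)^+\|_{L^\alpha}\le\mu.$$
Hence $\mu(t)=\exp(-(1+o(1))/(2\alpha t))$ as $t\downarrow0$.

Let $\mu_\varepsilon$ be the mean for $w=(\varepsilon t,0)$. The drift is nondecreasing in the mean, so $\mu_\varepsilon-\mu$ is nonnegative and nondecreasing. At $\tau=\varepsilon^{1/4}$ it is at least $\varepsilon\tau^2/2-\mu(\tau)\sim\varepsilon^{3/2}/2$, while the action is $\varepsilon^2T/2$. For the cost of Example 2 we get $J^\theta>J^0$ for every $\theta>0$. So (12) cannot be dropped.

Now take $1<p<\alpha/2$ and $t_n=1/(2p\log n)$. With probability at least $1-n^{1-p}$, no $B_j$ reaches $1$ by time $t_n$. On that event $x_j(t_n)=B_j(t_n)$. Each particle then differs from its McKean–Vlasov copy $B_j+\mu$ by
$$\mu(t_n)=n^{-p/\alpha+o(1)}\gg n^{-1/2}.$$
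So the rate stated in [19, Proposition 1] fails for this Lipschitz kernel. We do not use that rate.

## 3 Mean-field-type games: two or more players

### 3.1 Main result

With feedback, the player can watch a major particle form and react to it. In the limit, the pair of major particles becomes an opponent, which we call Nature.

Following Elliott and Kalton [11], a map $\mathsf u:\mathcal H\to\mathcal U$ or $\mathsf w:\mathcal U\to\mathcal H$ is *nonanticipative* if, for every $t$, inputs that agree a.e. on $[0,t]$ have outputs that agree a.e. on $[0,t]$.

**Theorem 2.** Assume (A1), (A2) and $q>2$. For every $\theta>0$,
$$\lim_{n\to\infty}\ \inf_{u\in\mathcal U_n}J_n^\theta(u)=\inf_{\mathsf u}\sup_{w\in\mathcal H}\Pi(\mathsf u[w],w)=\sup_{\mathsf w}\inf_{u\in\mathcal U}\Pi(u,\mathsf w[u]),$$
where $\mathsf u$ and $\mathsf w$ range over nonanticipative maps.

For several decision-makers, let $U=U_1\times\dots\times U_K$. Player $i$ chooses a deterministic $U_i$-valued strategy, pays a cost $\Psi_i$ as in Section 2, and has risk index $\theta_i\lambda_n>0$.

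**Corollary 1.** Under the same assumptions, consider the $n$-particle game and the limit game with costs
$$\max_{w\in\mathcal H}\big[\Psi_i(u,\Gamma(u,w))-\mathcal A(w)/\theta_i\big].$$
There are $\varepsilon_n\to0$ such that every $\varepsilon$-Nash equilibrium of either game is an $(\varepsilon+\varepsilon_n)$-Nash equilibrium of the other.

*Proof.* Let $\varepsilon_n$ be twice the largest of the $K$ uniform errors in Theorem 1, Part 2. ∎

### 3.2 Dynamic programming: proof of Theorem 2

We use the classical method of alternating moves on a time grid.

**Step 1: a game in $N$ rounds.** Let $t_k=kT/N$ and $\Lambda_N=(N^{-2}\mathbb Z\cap[-1,1])^2$. In round $k$, Nature chooses the increment $\varrho^k\in\Lambda_N$ of a piecewise linear path $w$ on $(t_{k-1},t_k]$. The player then chooses the restriction $u^k$ of $u$ to that cell. Put
$$V_N=\max_{\varrho^1}\inf_{u^1}\cdots\max_{\varrho^N}\inf_{u^N}\Pi(u,w)\ \ge-\|\Psi\|_\infty.$$
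Backward induction gives two rules.

- Nature has a rule $\varrho^k=\varrho^k(u^1,\dots,u^{k-1})$ that guarantees $\Pi\ge V_N$.
- The player has a rule $\mathsf u_N$, with $u^k=u^k(\varrho^1,\dots,\varrho^k)$, that guarantees $\Pi\le V_N+1/N$.

Nature's rule can be taken Borel. Indeed, $\Pi(\cdot,w)$ is uniformly continuous on $\mathcal R$, infima and maxima preserve a modulus of continuity, and Nature can select the first maximizer in the finite set $\Lambda_N$.

**Step 2: delay and observation errors.** For $y:[0,T]\to\mathbb R^2$, define a piecewise linear path $\pi y$ starting at $0$. Its first increment is $0$. For $k\ge2$, its $k$-th increment is $y(t_{k-1})-y(t_{k-2})$, rounded coordinatewise towards zero into $\Lambda_N$.

Let $M_0=\theta(2\|\Psi\|_\infty+1)$, and suppose that $\mathcal A(w)\le M_0$ and $\sup_t|y-w|\le N^{-2}$. We have $|w(t)-w(s)|^2\le2M_0|t-s|$, and linear interpolation does not increase the action. So, for large $N$,
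$$\sup_t|\pi y-w|\le CN^{-1/2},\qquad\sqrt{\mathcal A(\pi y)}\le\sqrt{\mathcal A(w)}+C/N.$$
By uniform continuity of $G$, there are positive $\varepsilon_N\to0$ such that
$$\Pi(\mathsf u_N[\pi y],w)\le V_N+\varepsilon_N\quad\text{whenever }\sup_t|y-w|\le N^{-2}.\tag{13}$$
This also holds when $\mathcal A(w)>M_0$, since then $\Pi\le-\|\Psi\|_\infty$.

On each cell, Nature's rule and the rule $w\mapsto\mathsf u_N[\pi w]$ use only the opponent's play on earlier cells. Each is therefore nonanticipative, and each can be played cell by cell against any nonanticipative map of the opponent. Hence both game values in the theorem lie in $[V_N,V_N+\varepsilon_N]$.

**Step 3: upper bound for the particles.** From the observed positions, the player computes
$$\hat z=(|\psi^+|_q,-|\psi^-|_q),\qquad y_k(t)=\hat z_k(t)-\int_0^tA(\hat z_k,u)\,ds,$$
and plays $u=\mathsf u_N[\pi y]$. Cell by cell, this defines an element of $\mathcal U_n$. In system (8), Proposition 2 gives $\sup_t|y-w|\to0$ in probability. By (9) and (13), uniformly over $e(v)\le M$,
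$$E[\Psi(u,m_n)-e(v)/\theta]\le V_N+\varepsilon_N+o(1).$$
Formula (7) now gives $\limsup_n\inf_{\mathcal U_n}J_n^\theta\le V_N+\varepsilon_N$.

**Step 4: lower bound for the particles.** Fix any strategy in $\mathcal U_n$. Once $v$ is defined on $[0,t_{k-1}]$, so is the shifted strategy. Apply Nature's rule to it, and define $v$ on the next cell by (10). The resulting $v$ is progressively measurable, and $e(v)=\mathcal A(w)$ is bounded in terms of $N$. By (7) and (9), uniformly over $\mathcal U_n$,
$$J_n^\theta\ge E\,\Pi(u,w)-o(1)\ge V_N-o(1).$$
Letting $N\to\infty$ completes the proof. ∎

## 4 Virus spread over a network

### 4.1 State dynamics

The attacker–defender model of [19, Section 4] has $b=y[\gamma(x)+u_1-u_2]$, with $u_i\in[0,1]$. We take $x_0>0$ and a bounded Lipschitz growth rate $\gamma$, such as a truncated logistic function. Let $\sigma(x)=s(1+x^2)^{\beta/2}$ with $s>0$.

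Then (A1) and (A2) hold with $a_\pm=0$ and $c_\pm=|\gamma(x)+u_1-u_2|$, and
$$\hat b=|\gamma(x)+u_1-u_2|\,\Big(\|m\|_\alpha^\alpha+(s/\kappa)^q\,|w|_q^q\Big)^{1/\alpha}.$$
For $q>2$, replacing $w$ by $(|w|_q,0)$ preserves the flow and does not increase the action. So a single major particle, a super-spreader, is enough in this model.

### 4.2 Objectives

The drift is nonnegative, so $\|m^u(t)\|_\alpha\ge x_0$ and (12) holds. For $q>2$, Proposition 4 therefore applies to every bounded Lipschitz damage cost.

For demographic noise, $\beta=1/2$, we have $q=2\alpha$, and every $\alpha>1$ is covered. With the exponent $\alpha=1.2$ of the simulations in [19], the relevant risk index is of order $n^{5/6}$. With the same exponent and constant noise, Proposition 3 shows that diverging risk indices of order $o(n)$ leave the limiting cost of deterministic strategies unchanged.

## 5 Concluding remarks

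For $q>2$, the worst case for a finite population is described by two major particles, and these are absent from the McKean–Vlasov equation. Three questions are not addressed here. First, the number two comes from the two ends of the real line, and Lemma 1 gives no bound in higher dimension. Second, our estimates exclude $\beta=1$ and unbounded costs. Third, Corollary 1 concerns deterministic strategies and does not cover feedback equilibria of several players.

## Appendix A: Mean-field convergence

### A.1 Existence and stability of the state equation

The function $A$ is Lipschitz in $z$. By Gronwall's lemma, $z$ exists, is unique, depends continuously on $(u,w)$, and satisfies $\sup|z|\le C\sup|w|$. Minkowski's inequality gives
$$|\hat b(x,m,z,u)-\hat b(x',m',z,u)|\le C(1+\|m\|_\alpha+|z|^\kappa)|x-x'|+LW_\alpha(m,m'),\tag{14}$$
and $0\le\hat b\le C(1+|x|+\|m\|_\alpha+|z|^\kappa)$.

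For $K$ large, depending on $\sup|w|$, the Picard map preserves the set of flows with $\|m(t)\|_{2\alpha}^{2\alpha}\le Ke^{Kt}$. On this set (14) is a global Lipschitz bound, so the usual iteration in $L^{2\alpha}$ converges. Gronwall's lemma gives uniqueness.

For stability, choose $\varphi_l\in C_c^\infty$ such that every function in $C_c^2$ is a $C^2$-limit of some of them with a common compact support. Define the residual
$$\mathcal E(\nu,u,w)=\sum_l2^{-l}\Big(1\wedge\sup_t\Big|\langle\nu(t),\varphi_l\rangle-\varphi_l(x_0)-\int_0^t\big\langle\nu,\hat b(\cdot,\nu,z,u)\varphi_l'+\tfrac12\sigma^2\varphi_l''\big\rangle ds\Big|\Big).$$

**Lemma 3.** Let $\nu_k\in\mathcal C$ satisfy $\sup_{k,t}\|\nu_k(t)\|_{2\alpha}<\infty$. If $(u_k,w_k)\to(u,w)$ and $\mathcal E(\nu_k,u_k,w_k)\to0$, then $\nu_k\to\Gamma(u,w)$.

*Proof.* The measures $\nu_k(t)$ lie in a $W_\alpha$-compact set, on which the $\varphi_l$ generate the topology. For each $l$, the functions $t\mapsto\langle\nu_k(t),\varphi_l\rangle$ are within $o(1)$ of equi-Lipschitz functions. So every subsequence has a further subsequence that converges in $W_\alpha$, uniformly in $t$, to a continuous flow $\nu$.

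Along it, the drifts converge uniformly in time and action, and locally uniformly in $x$. Their limit is continuous in time and action, so we can pass to the limit in the relaxed controls. Thus $\nu$ solves the Fokker–Planck equation with drift $\hat b(\cdot,\nu,z,u)$ and diffusion coefficient $\sigma$.

We now use the superposition principle [20, Theorem 2.5]. It states that a weakly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against $\nu(t,dx)\,dt$, is the marginal flow of a solution of the martingale problem. Integrability holds here because $2\alpha\ge2$. The frozen coefficients are Lipschitz, so $\nu$ is the flow of a solution of (2). By uniqueness, $\nu=\Gamma(u,w)$. ∎

Taking $\nu_k=\Gamma(u_k,w_k)$ completes the proof of Proposition 1. Compactness of $\mathcal R\times\{\mathcal A\le M\}$ also gives a uniform version. For all $\varepsilon$ and $M$ there is $\delta>0$ such that
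$$\mathcal A(w)\le M,\quad\sup_t\|\nu(t)\|_{2\alpha}\le M,\quad\mathcal E(\nu,u,w)\le\delta\quad\Longrightarrow\quad d(\nu,\Gamma(u,w))\le\varepsilon.\tag{15}$$

### A.2 Pathwise mean-field convergence: proof of Proposition 2

Put $\xi_j=1+\sup_t|B_j(t)|$. The event
$$\frac1n\sum_j\xi_j^{2q}\le1+E\xi_1^{2q},\qquad\max_j\xi_j\le(\log n)^{2/3}$$
has probability tending to one and does not depend on $(u,v)$. Steps 1–3 are pathwise estimates on this event, uniform in $(u,v)$. Constants may depend on $M$.

Write $\|v_j\|$ for the $L^2(0,T)$ norm, and let $\mathcal I=\{j:\|v_j\|>1\}$. Since $\sum_j\|v_j\|^2\le2M\lambda_n$ and $q>2$,
$$|\mathcal I|\le2M\lambda_n,\qquad\sum_j\|v_j\|^q\le Cn,\qquad\frac1n\sum_{j\in\mathcal I}\xi_j^q\le C\Big(\frac{|\mathcal I|}n\Big)^{1/2}\to0.\tag{16}$$
By Itô's formula, $Z_j=\zeta(x_j)$ satisfies
$$dZ_j=(D_j+v_j)\,dt+dB_j,\qquad Z_j(0)=0,\qquad D_j=\frac{\bar b(x_j,m_n,u)}{\sigma(x_j)}-\frac{\sigma'(x_j)}2.$$
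As $x\to\pm\infty$ we have $|\zeta(x)|\sim\kappa|x|^{1/\kappa}/s_\pm$. Hence $1+|x|\asymp(1+|\zeta|)^\kappa$ and $\sigma\asymp(1+|\zeta|)^{\kappa-1}$. Also $\big|\bar b(x,m,u)-|b(x,0,u)|\big|\le L\|m\|_\alpha$. With (A2), for every $\delta>0$ this gives
$$|D_j|\le C(1+|Z_j|)+C\|m_n\|_\alpha(1+|Z_j|)^{1-\kappa},\tag{17}$$
$$|D_j-A(Z_j,u)|\le\delta|Z_j|+C_\delta+C\|m_n\|_\alpha.\tag{18}$$

**Step 1: a priori bound.** Let
$$H_j=\max\{|Z_j-B_j|,2\xi_j\},\qquad R=\Big(\frac1n\sum_jH_j^q\Big)^{1/q}.$$
These functions are absolutely continuous. We have $1+|Z_j|\le\frac32H_j$, and so $\|m_n\|_\alpha\le CR^\kappa$. At a.e. time, either $\dot H_j=0$ or $|Z_j|\ge H_j/2$. Therefore (17) gives
$$|\dot H_j|\le CH_j+CR^\kappa H_j^{1-\kappa}+|v_j|.$$
Multiply by $H_j^{q-1}$ and average over $j$. Since $0\le q-\kappa\le q$, Jensen's inequality gives $\frac1n\sum H_j^{q-\kappa}\le R^{q-\kappa}$. Hölder's inequality then yields
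$$\dot R\le CR+n^{-1/q}|v|_q.\tag{19}$$
Now $R(0)\le C$ and $\int_0^Tn^{-1/q}|v|_q\,dt\le\sqrt{2MT}$. So $\sup_t\|m_n\|_\alpha\le C$. Inserting this into (17) and using Gronwall's lemma, we get
$$\sup_t|Z_j|\le C(\xi_j+\|v_j\|).\tag{20}$$

**Step 2: the large particles.** By homogeneity, $y=n^{1/q}\phi_j$ solves $\dot y=A(y,u)+v_j$. From (18), (20) and Gronwall's lemma,
$$\sup_t|Z_j-n^{1/q}\phi_j|\le C_\delta\xi_j+C\delta\|v_j\|.$$
Use (16), and let $n\to\infty$ and then $\delta\to0$. This gives
$$\sum_{j\in\mathcal I}\sup_t|n^{-1/q}Z_j-\phi_j|^q\to0.\tag{21}$$
The other indices have $\|v_j\|^q\le\|v_j\|^2$, so
$$\sum_{j\notin\mathcal I}\sup_t|\phi_j|^q\le\frac Cn\sum_j\|v_j\|^2\to0.\tag{22}$$
If $j\notin\mathcal I$, then (20) gives $|x_j|\le C(\log n)^{2\kappa/3}$, and $\psi_j=0$ for large $n$. If $j\in\mathcal I$, then $|\psi_j-n^{-1/q}Z_j|\le Cn^{-1/q}\log n$. Since $|\mathcal I|(\log n)^q/n\to0$, we conclude that $\sup_t|\psi-\phi|_q\to0$.

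**Step 3: the drift.** Let $\nu_n$ be the empirical flow obtained by moving the particles of $\mathcal I$ to $x_0$. Its total variation distance from $m_n$ is at most $|\mathcal I|/n$. By (20), $\sup_t\|\nu_n\|_{2\alpha}\le C$.

For $x$ in a compact set, (A2) gives
$$\big||b(x,y,u)|^\alpha-Q(x,\zeta(y),u)\big|\le\delta|\zeta(y)|^q+C_\delta.$$
Using the homogeneity of $Q$, then (21) and (22), and finally (4), we obtain
$$\frac1n\sum_{j\in\mathcal I}|b(x,x_j,u)|^\alpha=\sum_{j\in\mathcal I}Q(x,n^{-1/q}Z_j,u)+o(1)=Q(x,z_1,u)+Q(x,z_2,u)+o(1).$$
The map $r\mapsto r^{1/\alpha}$ is uniformly continuous on $[0,\infty)$. Hence, uniformly in $t$ and locally uniformly in $x$,
$$\bar b(x,m_n,u)=\hat b(x,\nu_n,z,u)+o(1).\tag{23}$$

**Step 4: the remaining particles.** For $\varphi\in C_c^\infty$, Itô's formula gives
$$\langle m_n(t),\varphi\rangle-\varphi(x_0)-\int_0^t\big\langle m_n,\bar b\varphi'+\tfrac12\sigma^2\varphi''\big\rangle ds=\frac1n\sum_j\int_0^t(\sigma\varphi')(x_j)(dB_j+v_j\,ds).$$
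The supremum of the martingale term is $O(n^{-1/2})$ in $L^2$. The control term is $O((\lambda_n/n)^{1/2})$. Together with (23) and the total variation bound, this shows that $\mathcal E(\nu_n,u,w)\to0$ in probability, uniformly in $(u,v)$. By (15), $d(\nu_n,\Gamma(u,w))\to0$ in the same sense. Since $d(m_n,\nu_n)\to0$, the proposition follows. ∎

### A.3 The case $q\le2$: proof of Proposition 3

Take $\theta=1$, and replace $\lambda_n$ by $\theta_n$ in $e(v)$ and in (7). Then $|\mathcal I|=o(n)$, and the last bound of (16) still holds. In (19) use $n^{-1/q}|v|_q\le n^{-1/2}|v|_2$. Step 1 then gives (20), and so
$$\frac1n\sum_{j\in\mathcal I}\sup_t(1+|x_j|)^\alpha\le\frac Cn\sum_{j\in\mathcal I}\xi_j^q+C\Big(\frac1n\sum_j\|v_j\|^2\Big)^{q/2}\to0.$$
Thus (23) holds with $z=0$. Step 4 and Appendix A.1 do not use $q>2$. They give $d(m_n,m^u)\to0$ in probability, uniformly over $u\in\mathcal U$ and $e(v)\le M$. Formula (7) gives the upper bound, and $v=0$ gives the lower bound. ∎
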